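# Depth Limits of Differentiable Linearized ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable Linearized ADMM (D-LADMM) unrolls linearized ADMM (LADMM) into a network and learns its weights. Its convergence theory treats networks whose residual update is a proximal step, and its main experiments solve an $\ell_1$–$\ell_1$ problem. We ask how much such networks can gain from learning on that problem. For every large $T$ we construct an explicit dictionary, with $d=\Theta(T^3)$ columns and polynomially many rows, and a data distribution. At every depth $k<T$ we determine the best normalized mean squared error up to a factor $1-3/T$; it is roughly $(1-k/T)^3$. The lower bound allows arbitrary real weights, entrywise penalties and learned ReLU activations of polynomial size. It is matched by LADMM with the true adjoint and two prescribed scalars per iteration. Thus small constant error needs $\Omega(d^{1/3})$ layers, and all the other learnable parameters give essentially no gain. In contrast, a dense weight matrix in the residual update solves the same instances exactly in $\lceil\log_2T\rceil+2$ layers.

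## 1. Introduction

Learning-based optimization turns a few iterations of a solver into a network and trains it on a family of related problems (Gregor & LeCun, 2010). Most of its theory shows that some choice of weights converges quickly. Much less is known about what no choice of weights can achieve.

Xie et al. (2019) introduced D-LADMM for linearly constrained convex problems. Their main test case, up to a rescaling of $A$ and $x$, is

$$\min_{z,e}\ \|z\|_1+\|e\|_1\quad\text{s.t.}\quad x=Az+e. \tag{1}$$

Here the dictionary $A\in\mathbb R^{m\times d}$ is fixed and the observation $x$ varies. Their network has a weight matrix in both the $z$-step and the $e$-step. For the analysis, they replace the second by an exact proximal step. They prove that, for a given instance, suitable parameters give convergence, and that the rate is linear under an error bound. In their experiments, 15 trained layers match about 1500 LADMM iterations. This raises two questions:

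1. When one set of parameters must serve all observations, do learned matrices and activations always improve on well-chosen scalar step sizes? Can they give a linear rate independent of the dictionary?
2. Is anything lost by removing the learned matrix from the $e$-step?

One family of instances answers both. Our contributions are as follows.

- We prove a polynomial depth lower bound on (1) for the analyzed network. The weights may depend on $A$ and on the data distribution, and their magnitude and precision are unrestricted.
- We show that LADMM with a scalar schedule matches this bound at every depth. If each iteration must satisfy the classical step-size condition, twice the depth suffices.
- We show that the full network solves the same instances in logarithmic depth. The proposed and the analyzed architectures are therefore exponentially far apart.

We know of no earlier lower bound that excludes constant accuracy at polynomial depth for an unrolled solver with unrestricted real weights, on an explicit problem with small entries.

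Section 2 reviews related work. Section 3 defines the networks and the instances, and Section 4 states the lemmas and theorems. The proofs are in the Supplementary Material.

## 2. Related Work

Chen et al. (2018) prove linear convergence of unrolled ISTA for sparse recovery. Liu et al. (2019) give a geometrically decaying lower bound, under restrictions on the weights and thresholds. Lower bounds are also known for first-order methods with linear constraints (Ouyang & Xu, 2021), for ADMM (Chen et al., 2026), and for step-size schedules of gradient descent (Ma & Chen, 2026). These do not cover dense weights computed from the dictionary. Pan et al. (2026) bound the memory needed when stored solutions warm-start projected gradient descent, so there the iteration itself is fixed.

The closest separation is due to Sanford et al. (2024). They use pointer chasing to separate logarithmic-depth transformers from several other sequence models, at bounded precision. Assadi et al. (2019) prove round lower bounds for distributed linear programming, with messages measured in bits. Kozachinskiy (2024) handles infinite precision for one transformer layer through VC dimension. We embed pointer chasing in the right-hand side of (1), so that a classical solver and the lower bound advance at exactly the same speed.

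Several ingredients are borrowed. Hiding a chain in nearly orthogonal directions goes back to Nemirovski (1994), and our set system is that of Kautz & Singleton (1964). Lemma 4.3 adapts the VC-dimension protocols of Kremer et al. (1999), using the packing argument of Dudley (1978). Lemma 4.4 is a list version of the known pointer-chasing bound (Nisan & Wigderson, 1993; Yehudayoff, 2020). Theorem 3 uses parallel prefix doubling (Hillis & Steele, 1986). We prove the forms we need.

## 3. D-LADMM and a Hard Dictionary

We write $\circ$ for the entrywise product, $y_+=\max(y,0)$, and $\operatorname{soft}_\tau(y)=(y-\tau)_+-(-y-\tau)_+$ for $\tau\ge0$. Unmarked norms are Euclidean or spectral. Eliminating $e$ from (1) leaves the objective
$$F_x(z)=\|z\|_1+\|x-Az\|_1.$$

### 3.1. Warm-Up: Why Classical Hard Instances Fail

Consider general convex terms $f(z)+g(e)$. Started from zero with unit penalties, the first D-LADMM layer returns $\operatorname{prox}_f(W^\top x)$.

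For a single input $x\neq0$ with solution $z^*$, a rank-one $W$ can make $W^\top x\in z^*+\partial f(z^*)$. The layer then returns $z^*$. If $f$ and $g$ are positive definite quadratic forms, the solution is linear in $x$ and $\operatorname{prox}_f$ is linear and invertible. One layer then solves all inputs at once.

A lower bound therefore needs many inputs and a nonlinear solution map. It must also survive the fact that every layer has as many free weights as $A$ has entries.

### 3.2. The Networks

For problem (1), layer $k\ge1$ of D-LADMM (Xie et al., 2019, Eq. (7)) is

$$
\begin{aligned}
s_k&=\lambda_{k-1}+\beta_k\circ(Az_{k-1}+e_{k-1}-x), & z_k&=\eta_k(z_{k-1}-W_{1,k}^\top s_k),\\
\hat s_k&=\lambda_{k-1}+\beta_k\circ(Az_k+e_{k-1}-x), & e_k&=\zeta_k(e_{k-1}-W_{2,k}^\top\hat s_k),\\
\lambda_k&=\lambda_{k-1}+\beta_k\circ(Az_k+e_k-x).
\end{aligned}\tag{2}
$$

Here $W_{1,k}\in\mathbb R^{m\times d}$, $W_{2,k}\in\mathbb R^{m\times m}$ and $\beta_k\in\mathbb R^m$. The activation $\zeta_k$ acts coordinatewise.

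We call the network **diagonal** if every $W_{2,k}$ is diagonal. The matrices $W_{1,k}$ remain arbitrary. The network analyzed by Xie et al., their Eq. (10), is diagonal: it has $W_{2,k}=\operatorname{diag}(1/\beta_k)$ and $\zeta_k=\operatorname{soft}_{1/\beta_k}$.

**Scalar LADMM** (Lin et al., 2011) is the special case
$$W_{1,k}=A/\theta_k,\quad W_{2,k}=I/\beta_k,\quad \eta_k=\operatorname{soft}_{1/\theta_k},\quad\zeta_k=\operatorname{soft}_{1/\beta_k},$$
with scalars $\theta_k,\beta_k>0$. Its classical step-size condition is

$$\theta_k>\beta_k\|A\|^2. \tag{3}$$

Under (3), the parameters lie in the admissible set $\mathcal S(0,A)$ of Xie et al.

### 3.3. The Instances

Fix an integer $\alpha\ge4$, which sets the permitted size of the activations. Let $D=3\alpha+7$. Given $T$, choose a prime $\ell\in[2DT,4DT]$.

**Sets.** Let $\mathcal U$ be the set of polynomials of degree less than $D$ over $\mathbb F_\ell$, and let $N=|\mathcal U|=\ell^D$. For $u\in\mathcal U$, let $S_u\subset\mathbb F_\ell^2$ be its graph and $\mathbf 1_u$ the indicator vector of $S_u$. Then

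$$|S_u|=\ell,\qquad |S_u\cap S_v|\le D\le\frac{\ell}{2T}\quad(u\ne v). \tag{4}$$

The variable $z$ has $T$ blocks $z[1],\dots,z[T]$, each indexed by $\mathbb F_\ell^2$. Hence $d=T\ell^2$.

**Random data.** Draw $u_1\in\mathcal U$ and maps $p_2,\dots,p_T:\mathcal U\to\mathcal U$ independently and uniformly. Put $u_t=p_t(u_{t-1})$. Define constraints $a_c^\top z\le b_c$ as follows, where $u,v\in\mathcal U$ and $j\in S_v$.

| Level | Index $c$ | $a_c^\top z$ | $b_c$ |
|---|---|---|---|
| $1$ | $(1,v,j)$ | $-z[1]_j$ | $-T$ if $v=u_1$, otherwise $2T$ |
| $2\le t\le T$ | $(t,u,v,j)$ | $\frac1\ell\langle\mathbf 1_u,z[t-1]\rangle-z[t]_j$ | $1$ if $v=p_t(u)$, otherwise $2T$ |

The constraints $(1,u_1,j)$ and $(t,u_{t-1},u_t,j)$ are the **path constraints**. There are $\ell$ of them at each level.

**Dictionary and observation.** Put
$$\xi_t=T+1-t,\qquad w_t=(T+\xi_t)/2.$$
Each constraint $c$ of level $t$ contributes two identical rows $w_ta_c^\top$ to $A$. In the **upper** row the entry of $x$ is $w_tb_c$. In the **lower** row it is $-2Tw_t$.

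The matrix $A$ is deterministic, with $d=\Theta(T^3)$ and $m\le2TN^2\ell=O(T^{6\alpha+16})$. All entries of $A$ and $x$ are multiples of $1/(2\ell)$ and have magnitude at most $2T^2$. Each $x_i$ takes at most two values.

## 4. Depth Analysis

### 4.1. Settings

Throughout, $T$ is sufficiently large in terms of $\alpha$, and implied constants may depend on $\alpha$. Let $R=T^\alpha$. A ReLU network may have any depth, arbitrary real weights and affine skip connections.

**Assumption 1.** The parameters, the activations and $z_0$ do not depend on the input $x$. The $i$-th entries of $e_0$ and $\lambda_0$ are arbitrary functions of $x_i$. Each map $\eta_k:\mathbb R^d\to\mathbb R^d$, and each coordinate of $\zeta_k$, is a ReLU network with at most $R$ units.

This includes soft-thresholding with learned entrywise thresholds, since $2d\le R$. It also covers any training procedure whose data are independent of the test input, by conditioning on the trained parameters.

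With $z^*$ the minimizer of $F_x$, define

$$\operatorname{NMSE}(z_k)=\mathbb E\,\frac{\|z_k-z^*\|^2}{\|z^*\|^2},\qquad
\rho_k=\frac{\sum_{i=1}^{T-k}i^2}{\sum_{i=1}^{T}i^2}.$$

The formula for a sum of squares gives $\rho_k\ge(1-k/T)^3$.

### 4.2. Basic Properties

We first identify the solution. It lists the pointers $u_1,\dots,u_T$.

**Lemma 4.1.** *The unique minimizer of $F_x$ is given by $z^*[t]=\xi_t\mathbf 1_{u_t}$. Moreover, $F_x(z)-F_x(z^*)\ge\|z-z^*\|_1$ for all $z$.*

Let $\bar z_k$ agree with $z^*$ on the first $k$ blocks and vanish on the rest. Its normalized squared error is exactly $\rho_k$.

In a diagonal network, the rows interact only through low-dimensional sums. To make this precise, put $H=2^{2TR}$. Call a map **simple** if there are at most $H$ affine test functions with the following property: on each set where their signs in $\{-,0,+\}$ are constant, the map equals one of at most $H$ fixed affine maps.

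An **$r$-round scheme** computes

$$y_j=\sum_{i=1}^m\varphi_{j,i}(x_i;y_1,\dots,y_{j-1})\in\mathbb R^R\quad(1\le j\le r),\qquad \hat z=\psi(y_1,\dots,y_r). \tag{5}$$

The map $\psi$ must be simple, and so must each $\varphi_{j,i}(x_i;\cdot)$ for each value of $x_i$.

**Lemma 4.2.** *Let Assumption 1 hold and let $1\le k\le T$. For a diagonal network, $z_k$ is the output of a $k$-round scheme. If each $W_{2,j}$ is a diagonal matrix plus a matrix of rank at most $R$, then $z_k$ is the output of a $(2k-1)$-round scheme.*

One real sum can encode the entire input, so a bound on bits does not apply directly to (5). The next lemma replaces real summands by short messages while usually preserving the decisions made from their sum.

**Lemma 4.3.** *Let $\Psi$ be a function on $\mathbb R^q$ determined by the signs of $M\ge1$ polynomials of degree at most $\Delta$, where $\Delta\ge1$. Let $X,Y$ be independent, finitely supported random vectors in $\mathbb R^q$, and let $0<\epsilon<1$. There are functions $\hat X$ of $X$ and $\hat Y$ of $Y$, each taking at most $(66\Delta M/\epsilon)^{2q}$ values, such that*
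$$\Pr[\Psi(X+Y)\ne\Psi(\hat X+\hat Y)]\le2\epsilon.$$

Now give Alice $u_1$ and the maps $p_t$ with $t$ odd. Give Bob the maps with $t$ even. In each round they simultaneously send one message each.

**Lemma 4.4.** *Consider a deterministic $r$-round protocol in which each message takes at most $\exp(C)$ values, given the earlier messages. Let $r<t\le T$, and let $\mathcal L\subset\mathcal U$ be a list of size at most $L$ determined by the transcript. Then*
$$\Pr[u_t\in\mathcal L]\le\frac{2L+2T^2(2C+\ln N)}{N}.$$

Together, these lemmas show that beyond block $r$ an $r$-round scheme barely improves on the zero vector.

**Lemma 4.5.** *For every $r$-round scheme and every $t$ with $1\le r<t\le T$,*
$$\Pr\Big[\|\hat z[t]-z^*[t]\|^2<(1-1/T)\,\|z^*[t]\|^2\Big]\le\frac2T.$$

### 4.3. Main Results

All three theorems concern the dictionary and distribution of Section 3.3.

**Theorem 1 (Lower bound for all weights).** *Under Assumption 1, every diagonal network satisfies*
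$$\operatorname{NMSE}(z_k)\ge(1-3/T)\,\rho_k\qquad(1\le k<T).$$
*If each $W_{2,j}$ is diagonal plus rank at most $R$, then $\operatorname{NMSE}(z_k)\ge(1-3/T)\rho_{2k-1}$ whenever $2k-1<T$.*

No learned matrix or activation is needed to match the first bound.

**Theorem 2 (Scalar LADMM is optimal).** *Start from $z_0=0$, $e_0=x$ and $\lambda_0=-\operatorname{sign}(x)$. For every $\delta>0$ there are two scalar schedules $(\theta_k,\beta_k)$, independent of $x$, such that for every input in the support and every $1\le k\le T$:*

1. *the first schedule gives $\|z_k-\bar z_k\|\le\delta$;*
2. *the second satisfies (3) at every iteration and gives $\|z_{2k-1}-\bar z_k\|\le\delta$.*

*Consequently, for every $1\le k<T$, the infimum of $\operatorname{NMSE}(z_k)$ over diagonal networks satisfying Assumption 1 lies in $[(1-3/T)\rho_k,\ \rho_k]$.*

A dense matrix in the $e$-step changes the answer.

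**Theorem 3 (Exponential separation).** *There is a network (2) satisfying Assumption 1, with zero initialization, unit penalties and soft-threshold activations, such that $z_K=z^*$ for every input in the support, where*
$$K=\lceil\log_2T\rceil+2.$$

The lower bound also limits the rates that shared parameters can guarantee.

**Corollary 1 (No uniform linear rate).** *Let $T=2K$. Every diagonal network satisfying Assumption 1 has*
$$\operatorname{NMSE}(z_K)\ge\frac19,\qquad
\mathbb E\,\frac{F_x(z_K)-F_x(z^*)}{F_x(z^*)}=\Omega\big(K^{-6\alpha-18}\big).$$
*For fixed $c>0$, a guarantee $\operatorname{NMSE}(z_K)\le m^c\gamma^K$ therefore forces $\gamma\ge1-O(d^{-1/3}\log d)$.*

### 4.4. Discussions

First, these results are consistent with those of Xie et al., whose parameters and rate may depend on the instance. Our results limit how far that theory can be extended to shared parameters. Enlarging their admissible set to all real weights cannot give a dictionary-independent linear rate. On our instances it saves essentially at most a factor of two in depth over scalar parameters in $\mathcal S(0,A)$.

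Second, the hardness does not come from exponentially large data or a flat minimum. The entries have $O(\log T)$ bits, and the minimum is sharp with constant one. By Theorem 3, the solution map is not hard for neural networks in general either. The obstacle is the coordinatewise $e$-step.

Third, some limit on the activations is necessary. The distribution has finite support, so a generic linear functional identifies the input. An unrestricted $\eta_1$ could then look up its solution.

Finally, this is a worst-case result for tall dictionaries. The exponent in $m$ is large and has not been optimized, and we do not claim that the exponent in Corollary 1 is sharp. Theorem 2 uses varying scalars, and the penalties in its first schedule span an exponential range. We make no optimality claim for constant-step LADMM, or for the Gaussian and image dictionaries used by Xie et al.

## 5. Conclusion

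On an explicit $\ell_1$–$\ell_1$ problem, we determined the best accuracy of the analyzed form of D-LADMM at every depth, up to a factor tending to one. Two scalars per iteration match it, and small constant error needs polynomial depth. A dense weight in the $e$-step reduces the depth to logarithmic. A general guarantee that learned matrices substantially beat scalar schedules must therefore restrict the instances or go beyond the coordinatewise $e$-step.

# Supplementary Material

## A. Proofs for Section 4

### A.1. Proof of Lemma 4.1

Call $z$ **aligned** if $z[t]=h_t\mathbf 1_{u_t}$ with $0\le h_t\le T$ for every $t$. Set $h_0=T+1$. An aligned vector has three properties.

- **(P1)** Every constraint has $|a_c^\top z|\le T$.
- **(P2)** Every path constraint of level $t$ has $a_c^\top z-b_c=h_{t-1}-h_t-1$.
- **(P3)** Every other constraint has $a_c^\top z-b_c\le-1/2$.

The first two are immediate. For (P3), the case $b_c=2T$ follows from (P1). Otherwise $b_c=1$ and $u\ne u_{t-1}$, so (4) gives $a_c^\top z\le1/2$.

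For any real $y$ and $b$,
$$|y-b|+|y+2T|\ge b+2T+2(y-b)_+,$$
with equality when $y\ge-2T$. The proposed $z^*$ is aligned. It satisfies all constraints, and the path constraints are tight.

Write $v=z-z^*$. Let $v_{\rm on}$ and $v_{\rm off}$ be the parts of $v$ on and off the support of $z^*$. For the path constraint $c$ of level $t$ and coordinate $j$, put $r_{t,j}=a_c^\top v$. The inequality above yields

$$F_x(z)-F_x(z^*)\ge\|v_{\rm off}\|_1+\sum_t\sigma_t+\sum_{t,j}2w_t(r_{t,j})_+,\qquad \sigma_t=\langle\mathbf 1_{u_t},v[t]\rangle. \tag{6}$$

With $\sigma_0=0$, we have $v[t]_j=\sigma_{t-1}/\ell-r_{t,j}$ for $j\in S_{u_t}$. Hence $\sigma_t=\sigma_{t-1}-\sum_jr_{t,j}$, and so
$$\sum_t\sigma_t=-\sum_{t,j}\xi_tr_{t,j}.$$

Likewise, $n_t=\sum_{j\in S_{u_t}}|v[t]_j|$ satisfies $n_t\le n_{t-1}+\sum_j|r_{t,j}|$, with $n_0=0$. Hence $\|v_{\rm on}\|_1\le\sum_{t,j}\xi_t|r_{t,j}|$.

Since $w_t\ge\xi_t$ and $2r_+-r=|r|$, the right side of (6) is at least
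$$\|v_{\rm off}\|_1+\sum_{t,j}\xi_t|r_{t,j}|\ge\|v\|_1.\qquad\blacksquare$$

### A.2. Proof of Lemma 4.2

A ReLU network with $h\le2TR$ units is simple. Order its units topologically. The input to unit $i$ is one of at most $2^{i-1}$ affine functions, selected by the on/off states of the earlier units. Take all these functions as tests; there are fewer than $2^h$. By induction their signs determine every state, and the states select one of at most $2^h$ affine outputs.

For a diagonal network, let $y_j=W_{1,j}^\top s_j$, padded with zeros to dimension $R$. Then $z_j=\eta_j(z_{j-1}-y_j)$, so $z_1,\dots,z_j$ are computed from $y_1,\dots,y_j$ with at most $jR$ units.

Fix $i$ and a value of $x_i$. Because the matrices $W_{2,j}$ are diagonal, the $i$-th entries of $e_{j-1}$, $\lambda_{j-1}$ and $s_j$ are computed from $z_1,\dots,z_{j-1}$ with at most $jR$ further units. The $i$-th summand of $W_{1,j}^\top s_j$ is $(s_j)_i$ times a fixed vector. It is therefore a simple function of $y_1,\dots,y_{j-1}$. The output $z_k$ is simple as well.

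Now suppose $W_{2,j}^\top$ is a diagonal matrix plus $P_jQ_j^\top$, with $P_j,Q_j\in\mathbb R^{m\times R}$. After each sum $W_{1,j}^\top s_j$, insert the sum $Q_j^\top\hat s_j$. Given this extra sum, the $e$-step is again coordinatewise and uses the same units. Computing $z_k$ takes $2k-1$ sums. $\blacksquare$

### A.3. Proof of Lemma 4.3

We use the theorem of Warren (1968), in the form given by Goldberg & Jerrum (1995):

> If $s\ge q$, then $s$ real polynomials of degree at most $\Delta$ in $q$ variables realize at most $(8\mathrm e\Delta s/q)^q$ sign vectors in $\{-,0,+\}^s$.

For $g,g'\in\mathbb R^q$, let
$$\varrho(g,g')=\Pr[\Psi(g+Y)\ne\Psi(g'+Y)].$$
Choose a maximal subset $G$ of the support of $X$ whose distinct points satisfy $\varrho>\epsilon$. Map $X$ to a point $\hat X\in G$ with $\varrho(X,\hat X)\le\epsilon$. By independence,
$$\Pr[\Psi(X+Y)\ne\Psi(\hat X+Y)]\le\epsilon.$$

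To bound $|G|$, write $|G|=\exp(q\nu)$. We may assume $\nu\ge1$. Draw $n=\lceil2q\nu/\epsilon\rceil\le3q\nu/\epsilon$ independent copies $Y_1,\dots,Y_n$ of $Y$. Since $\binom{|G|}2(1-\epsilon)^n<1$, some outcome makes the tuples $(\Psi(g+Y_i))_{i\le n}$ distinct for all $g\in G$.

These tuples are determined by the signs of $Mn\ge q$ polynomials in $g$. Warren's bound gives
$$\exp(\nu)\le\frac{24\mathrm e\Delta M}{\epsilon}\,\nu\le\frac{66\Delta M}{\epsilon}\exp(\nu/2).$$
Thus $|G|\le(66\Delta M/\epsilon)^{2q}$.

Apply the same construction to $Y$, against the independent vector $\hat X$. This gives $\hat Y$ with $\Pr[\Psi(\hat X+Y)\ne\Psi(\hat X+\hat Y)]\le\epsilon$. Adding the two error probabilities finishes the proof. $\blacksquare$

### A.4. Proof of Lemma 4.4

Extend the protocol with empty rounds. Let $\mathcal F_j$ consist of the messages of the first $j$ rounds together with $u_1,\dots,u_j$. For $0\le j<T$, define
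$$E_j=\mathbb E\sum_{v\in\mathcal U}\big(\Pr[u_{j+1}=v\mid\mathcal F_j]-2/N\big)_+.$$
Since $u_1$ is uniform, $E_0=0$.

Fix $j\ge1$. Let P be the player who holds $p_{j+1}$, and let Q be the other player. Let $\mathcal G$ consist of $\mathcal F_{j-1}$ and P's message in round $j$.

Each revealed item is a function of one player's input and of earlier items. The two inputs therefore remain independent given $\mathcal F_{j-1}$, and also given $\mathcal G$. Both $u_j$ and Q's message in round $j$ are functions of Q's input and $\mathcal F_{j-1}$. This has two consequences:

- The law $\pi$ of $u_j$ given $\mathcal G$ equals its law given $\mathcal F_{j-1}$.
- The law of $p_{j+1}$ given $\mathcal F_j$ equals its law given $\mathcal G$.

Put
$$\kappa_u=\sum_v\big(\Pr[p_{j+1}(u)=v\mid\mathcal G]-2/N\big)_+\in[0,1].$$
Since $\pi(u)\kappa_u\le(\pi(u)-2/N)_++2\kappa_u/N$, we obtain

$$E_j=\mathbb E\sum_u\pi(u)\kappa_u\le E_{j-1}+\frac2N\,\mathbb E\sum_u\kappa_u. \tag{7}$$

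For $y\ge0$ we have $(y-2)_+\le y\ln y-y+1$. Indeed, the right side is nonnegative and lies above its tangent $y-\mathrm e+1$. Apply this with $y=N\Pr[p_{j+1}(u)=v\mid\mathcal G]$ and average over $v$. Writing $\operatorname{Ent}$ for entropy in nats, we get
$$\mathbb E\kappa_u\le\ln N-\operatorname{Ent}(p_{j+1}(u)\mid\mathcal G).$$

The map $p_{j+1}$ has entropy $N\ln N$. Subadditivity now gives
$$\mathbb E\sum_u\kappa_u\le N\ln N-\operatorname{Ent}(p_{j+1}\mid\mathcal G)\le\operatorname{Ent}(\mathcal G)\le T(2C+\ln N).$$
By (7), $E_{t-1}\le2T^2(2C+\ln N)/N$.

Finally, $t-1\ge r$, so $\mathcal F_{t-1}$ determines $\mathcal L$. Hence $\Pr[u_t\in\mathcal L]\le2L/N+E_{t-1}$. $\blacksquare$

### A.5. Proof of Lemma 4.5

**Step 1: an output gives a short list.** For $z\in\mathbb R^d$, let
$$\mathcal L(z)=\{u:\|z[t]-\xi_t\mathbf 1_u\|^2<(1-1/T)\,\xi_t^2\ell\}.$$
We must bound $\Pr[u_t\in\mathcal L(\hat z)]$.

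If $u\in\mathcal L(z)$, then $z[t]\ne0$. The distance from $\xi_t\mathbf 1_u$ to the line through $z[t]$ is at most its distance to $z[t]$. Therefore
$$\Big\langle\frac{\mathbf 1_u}{\sqrt\ell},\frac{z[t]}{\|z[t]\|}\Big\rangle^2>\frac1T.$$
By (4), the Gram matrix of any $L$ of the unit vectors $\mathbf 1_u/\sqrt\ell$ has norm at most $1+L/(2T)$. Taking $L=|\mathcal L(z)|$ gives $L/T\le1+L/(2T)$. Thus $|\mathcal L(z)|\le2T$ for every $z$.

**Step 2: labels.** For $1\le j<r$, collect the tests of all maps $\varphi_{j+1,i}(x_i;\cdot)$, over all rows $i$ and all possible values of $x_i$. There are at most $2mH$ tests, and the collection does not depend on the input. The $j$-th **label** of $(y_1,\dots,y_j)$ is the vector of their signs. The $r$-th label is the list $\mathcal L(\psi(y_1,\dots,y_r))$.

For each realizable $j$-th label with $j<r$, each row $i$ and each value of $x_i$, fix an affine map that agrees with $\varphi_{j+1,i}(x_i;\cdot)$ wherever that label occurs.

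**Step 3: the next label is a function of a sum.** Suppose both players hold the same realizable candidates for the first $j-1$ labels. In rounds $1,\dots,j$ of (5), replace each summand by the affine map these candidates select. The summands of round 1 are constants already.

Alice knows $x_i$ on the rows of odd level, and Bob knows it on the rows of even level. Each adds up the coefficients of the affine maps on their own rows. This gives vectors $X$ and $Y$ of dimension
$$q=\sum_{i=1}^jR\big((i-1)R+1\big)\le T^2R^2.$$
The coefficient vector of the whole affine recursion is $X+Y$.

For any $g\in\mathbb R^q$, run the affine recursion with coefficients $g$, and let $\Psi(g)$ be the $j$-th label of the result. If the candidates are the true labels, then by induction the recursion with $g=X+Y$ reproduces the true $y_1,\dots,y_j$. In that case $\Psi(X+Y)$ is the true $j$-th label.

The entries of the resulting vectors $y_1,\dots,y_j$ are polynomials of degree at most $j$ in $g$. For $j<r$, the label is given by at most $2mH$ affine tests of these entries. For $j=r$, it is determined by the tests of $\psi$ and by $N$ quadratic tests for each affine piece of $\psi$. This is at most $H+NH\le2mH$ tests. In both cases, $\Psi$ is determined by the signs of at most $2mH$ polynomials of degree at most $2T$.

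**Step 4: the protocol.** In round $j$, condition on the earlier messages. They determine the earlier candidates, and the two inputs are still independent. Apply Lemma 4.3 to the conditional laws of $X$ and $Y$, with $\epsilon=1/(2T^2)$. The players send $\hat X$ and $\hat Y$, and take $\Psi(\hat X+\hat Y)$ as their $j$-th candidate. This is always a realizable label.

Each message takes at most $\exp(C)$ values, where
$$C=2T^2R^2\ln(528\,T^3mH)=O(T^{3\alpha+3}).$$

In each round, the candidate differs from $\Psi(X+Y)$ with probability at most $T^{-2}$. So with probability at least $1-1/T$, all candidates are the true labels.

The last candidate is always a list of size at most $2T$, by Step 1. Lemma 4.4 and $N\ge T^{3\alpha+7}$ now give
$$\Pr[u_t\in\mathcal L(\hat z)]\le\frac1T+\frac{4T+2T^2(2C+\ln N)}N\le\frac1T+O(T^{-2})\le\frac2T.\qquad\blacksquare$$

### A.6. Proofs of Theorem 1 and Corollary 1

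By Lemma 4.2, $z_k$ is the output of an $r$-round scheme, with $r=k$ or $r=2k-1$. For each $t>r$, Lemma 4.5 gives
$$\mathbb E\|z_k[t]-z^*[t]\|^2\ge(1-2/T)(1-1/T)\,\ell\xi_t^2\ge(1-3/T)\,\ell\xi_t^2.$$
Sum over $t>r$ and divide by the deterministic quantity $\|z^*\|^2=\ell\sum_t\xi_t^2$. This proves Theorem 1.

For $T=2K$ we have $\rho_K\ge1/8$, which gives the first bound of the corollary. Lemma 4.1, with Lemma 4.5 applied to block $T$, gives
$$\mathbb E[F_x(z_K)-F_x(z^*)]\ge(1-2/T)\sqrt{(1-1/T)\ell}\ge1.$$
Also $F_x(z^*)\le\|x\|_1\le2T^2m=O(T^{6\alpha+18})$, which gives the second bound.

Finally, $m^c\gamma^K\ge1/9$ implies $\ln\gamma\ge-O(\log T)/T$, and $T=\Theta(d^{1/3})$. $\blacksquare$

### A.7. Proof of Theorem 2

Let $\operatorname{clip}$ denote entrywise projection onto $[-1,1]$. Using $\operatorname{soft}_{1/\beta}(y)=y-\operatorname{clip}(\beta y)/\beta$, scalar LADMM satisfies

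$$\lambda_k=\operatorname{clip}\big(\lambda_{k-1}+\beta_k(Az_k-x)\big),\qquad
\beta_k(Az_k+e_k-x)=\lambda_k-\lambda_{k-1}. \tag{8}$$

Define $\Lambda_k\in\{\pm1\}^m$ to be $+1$ on all lower rows and on the upper rows of path constraints of level at most $k$. It is $-1$ elsewhere. Then $\lambda_0=s_1=\Lambda_1$.

In $A^\top\Lambda_k$, the two rows of every other constraint cancel. The vectors $a_c$ of the path constraints of level $t$ sum to $-\mathbf 1_{u_t}$ in block $t$ and, if $t\ge2$, to $\mathbf 1_{u_{t-1}}$ in block $t-1$. Since $2w_t-2w_{t+1}=1$, for $k\le T$ we have

$$(-A^\top\Lambda_k)[t]=\begin{cases}\mathbf 1_{u_t},&t<k,\\2w_k\mathbf 1_{u_k},&t=k,\\0,&t>k.\end{cases} \tag{9}$$

Put $\vartheta_k=(2w_k-1)/\xi_k$ and $\bar z_0=0$. By (9),

$$\operatorname{soft}_{1/\vartheta_k}\big(\bar z_{k-1}-A^\top\Lambda_k/\vartheta_k\big)=\bar z_k. \tag{10}$$

Next, suppose $z$ is aligned and its path residuals $a_c^\top z-b_c$ are nonnegative at levels up to $k$. If $k<T$, suppose also that they are at least $1/2$ at level $k+1$ and nonpositive at later levels. Then (P1), (P3) and $w_t\ge1$ give

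$$\operatorname{clip}\big(\Lambda_k+\beta(Az-x)\big)=\Lambda_{k+1}\qquad\text{for every }\beta\ge4. \tag{11}$$

By (P2), this applies in particular to $z=\bar z_k$.

**The first schedule.** For small $\epsilon>0$, set $\beta_k=4\epsilon^{k-T}$, $\theta_1=\vartheta_1$ and $\chi_1=T$. For $2\le k\le T$, set
$$\theta_k=\frac{2w_k(1+2\epsilon)-1}{\chi_{k-1}-1},\qquad
\tau_k=\frac{2w_k\epsilon}{\theta_k},\qquad
\chi_k=\chi_{k-1}-1-\tau_k.$$
These numbers do not depend on $x$. As $\epsilon\to0$, we have $\chi_k\to\xi_k$ and $\tau_k\to0$, and all of them are positive for small $\epsilon$.

We claim that $\lambda_k=\Lambda_{k+1}$ and that $z_k$ is aligned, with amplitudes
$$h_t=\chi_t-\tau_{t+1}\ \ (t<k),\qquad h_k=\chi_k,\qquad h_t=0\ \ (t>k).$$

For these amplitudes, (P2) gives path residual $\tau_{t+1}$ at each level $t<k$ and $0$ at level $k$. If $k<T$, the residual is $\chi_k-1\ge1/2$ at level $k+1$ and $-1$ at later levels. So, given $\lambda_{k-1}=\Lambda_k$, the claim for $z_k$ implies the claim for $\lambda_k$ by (8) and (11).

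The claim for $z_1$ is (10). For $k\ge2$, induction and (8) give
$$s_k=\Lambda_k+\epsilon(\Lambda_k-\Lambda_{k-1}).$$
By (9), the $z$-step leaves all blocks other than $k-1$ and $k$ unchanged. It lowers the amplitude of block $k-1$ by $\tau_k$. It gives block $k$ the amplitude $(2w_k(1+\epsilon)-1)/\theta_k=\chi_k$.

This proves the claim. Hence $z_k\to\bar z_k$ as $\epsilon\to0$.

**The second schedule.** Set
$$(\theta_{2k-1},\beta_{2k-1})=(\vartheta_k,\epsilon),\qquad(\theta_{2k},\beta_{2k})=(1/\epsilon,4).$$
Condition (3) holds at every iteration once $\epsilon$ is small.

All multipliers lie in $[-1,1]^m$, so (8) gives $|Az_j+e_j-x|\le|Az_j-x|$ entrywise. This also holds for $j=0$. The constraint residual therefore stays bounded whenever $z_j$ does.

Assume that $(z_{2k-2},\lambda_{2k-2})\to(\bar z_{k-1},\Lambda_k)$ as $\epsilon\to0$; this is true for $k=1$. In iteration $2k-1$ the penalty tends to zero. Hence $s_{2k-1}\to\Lambda_k$, and (10) and (8) give
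$$(z_{2k-1},\lambda_{2k-1})\to(\bar z_k,\Lambda_k).$$
In iteration $2k$, the vector $s_{2k}$ is bounded and $1/\theta_{2k}\to0$, so $z_{2k}\to\bar z_k$. Then (8) and (11) give $\lambda_{2k}\to\Lambda_{k+1}$. This completes the induction.

There are finitely many inputs and iterations, so for each schedule one small $\epsilon$ achieves accuracy $\delta$ throughout. The last assertion of the theorem follows from part 1, Theorem 1 and $\operatorname{NMSE}(\bar z_k)=\rho_k$. $\blacksquare$

### A.8. Proof of Theorem 3

Let $L=\lceil\log_2T\rceil$. Start from zero and use unit penalties. In the first $L+1$ layers take $W_{1,k}=0$, so that $z_k=0$. For $k\le L+2$,

$$s_k=\sum_{j<k}e_j+e_{k-1}-kx, \tag{12}$$

and $\hat s_k=s_k$ for $k\le L+1$.

**The lower rows serve as memory.** We write each coordinate of $e$ in at most one layer. In every other layer, its threshold and its row of $W_{2,k}^\top$ are zero, so it keeps its value. We never write an upper row, and we leave at least one lower row unwritten.

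By (12), an unwritten coordinate has $(s_k)_i=-kx_i$. A coordinate written with value $y$ in layer $k_0<k$ has $(s_k)_i=(k-k_0+1)y-kx_i$. On lower rows, $x_i$ is a fixed nonzero constant. Hence, on the support of the distribution, every affine function of $x$ and the previously written values is a linear function of $s_k$.

Let $y$ be such a function, and choose $\tau\ge\max|y|$ over the support. In a fresh coordinate, choose the row of $W_{2,k}^\top$ so that the input to the activation is $y+\tau$. With threshold $\tau$, the layer writes $\operatorname{soft}_\tau(y+\tau)=y_+$. One layer can do this in any number of fresh coordinates at once.

**One layer composes maps.** Encode the elements of $\mathcal U$ by distinct strings of $n=\lceil\log_2N\rceil$ bits. Call a map $P:\mathcal U\to\mathcal U$ **available** if every bit of every value $P(u)$ is an affine function of $x$ and the written values.

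Let $p_1$ be the constant map with value $u_1$. The indicator of $p_t(u)=v$ is an affine function of one entry of $x$. So all of $p_1,\dots,p_T$ are available at the start.

For available maps $P$ and $Q$,
$$\operatorname{bit}_i P(Q(u))=\sum_{v\in\mathcal U}\Big(\operatorname{bit}_iP(v)-\operatorname{Ham}(Q(u),v)\Big)_+.$$
For fixed $v$, the Hamming distance $\operatorname{Ham}(Q(u),v)$ is affine in the bits of $Q(u)$. One layer with $N^2n$ fresh coordinates therefore makes $P\circ Q$ available, where $\circ$ now denotes composition.

**Doubling.** Define
$$P_{t,i}=p_t\circ\cdots\circ p_{\max(1,\,t-2^i+1)}.$$
If $t>2^i$, then $P_{t,i+1}=P_{t,i}\circ P_{t-2^i,i}$. Otherwise $P_{t,i+1}=P_{t,i}$. After $L$ layers, each performing at most $T-1$ compositions, all the maps $P_{t,L}$ are available. The map $P_{t,L}$ is constant with value $u_t$.

Layer $L+1$ writes $I_{t,v}=(1-\operatorname{Ham}(u_t,v))_+$ for all $t$ and $v$. This is the indicator of $u_t=v$, so
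$$z^*[t]=\xi_t\sum_vI_{t,v}\mathbf 1_v.$$
Thus $z^*$ is a linear function of $s_{L+2}$. Choose $-W_{1,L+2}^\top$ to be that function and use threshold zero. Then $z_{L+2}=z^*$.

It remains to count coordinates. We wrote at most $L(T-1)N^2n+TN$ of them, and there are more than $(T-1)N^2\ell$ lower rows. Since $Ln=O(\log^2T)$ and $\ell\ge T$, there are enough for large $T$. $\blacksquare$
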